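# Tucker Approximation Below the √d Error Bound via Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract—** The standard guarantee for low multilinear rank approximation of an order-$d$ tensor bounds the error by $\sqrt d$ times the optimal error. It says nothing once the optimal relative squared error reaches $1/d$. Let $c$ be the fraction of the energy retained by a best approximation. This article first gives a randomized algorithm that replaces $\sqrt d$ by $\sqrt{1+c+\cdots+c^{d-1}}$, at the prescribed ranks and without any singular value gap. Up to the accuracy parameter, it retains a fraction $c^d$ of the energy. Next, a second polynomial-time algorithm is shown to retain $\exp(-O(c^{-2}d^{2/3}\log(d/c)))$, which for fixed $c$ decays more slowly than any exponential in $d$. Finally, we prove that sequential truncation satisfies neither bound, and that the exponent in $c^d$ is optimal under the Small-Set Expansion Hypothesis.

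## I. Introduction

Videos, hyperspectral images and many other large datasets are high-order tensors. They are often compressed by *low-rank tensor approximation* (LRTA) in the Tucker format before further processing. A best approximation is NP-hard to compute, so it matters how close an efficient algorithm can come.

Existing guarantees fall into two branches. The first reaches nearly optimal error by enlarging the ranks or by spending time exponential in them [5]. The second keeps the prescribed ranks and runs in polynomial time. It includes the *truncated higher-order SVD* (THOSVD) [2], its sequential version (STHOSVD) [3], and their randomized variants [4]. In this branch, Qin, Wang, Hou and Wang [1, Theorem III.1] combine STHOSVD with small-block Krylov iteration [6]. They state that, with probability at least $1-\delta$,
$$\|\mathcal X-\hat{\mathcal X}\|_F\le(1+\varepsilon)\sqrt d\,\|\mathcal X-\mathcal X_{\rm opt}\|_F ,\tag{1}$$
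after a number of iterations that depends on the singular value gaps of the unfoldings.

Chen et al. [7] and Kressner and Shao [8] have since sharpened the analysis of small-block Krylov iteration. Their results lower the cost of reaching (1) but leave the factor $\sqrt d$ unchanged. Fahrbach and Ghadiri [9] proved that this factor is tight for THOSVD, STHOSVD and higher-order orthogonal iteration. The remaining challenge is therefore accuracy. For example, if $d=3$ and a best approximation retains two thirds of the energy, then even the zero tensor satisfies (1).

To address it, we optimize over all modes jointly before truncating any of them. Write $c=\|\mathcal X_{\rm opt}\|_F^2/\|\mathcal X\|_F^2$. The contributions are the following.

1) We replace $\sqrt d$ in (1) by $\sqrt{1+c+\cdots+c^{d-1}}$ and remove the dependence on gaps. The new factor is strictly smaller whenever the optimal error is nonzero.

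2) For fixed $c$, we show that a fraction $\exp(-O(d^{2/3}\log d))$ of the energy can be retained in polynomial time, for all dimensions and ranks.

3) We show that a change of algorithm is necessary, and that the exponent in $c^d$ is conditionally optimal.

Several ingredients are borrowed. The first algorithm is a matrix analogue of independent rounding for the densest subhypergraph problem, and rests on the concavity theorem of Lieb and Ando [10], [11]. Alternating optimization of a related two-factor objective is studied in [12], and our compression step follows the idea of projection-cost preservation [13]. The second algorithm rounds a semidefinite program by random projection, as is done for constraint satisfaction in [14]. Its analysis uses a lemma of Haagerup and Musat [16], and the idea of measuring some tensor factors to learn about the others [15].

## II. Notations and Preliminaries

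Let $d\ge2$, $n_j\ge2$, $1\le r_j\le n_j$ and $N=n_1\cdots n_d$. We regard $\mathcal X$ as a vector in $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ and normalize $\|\mathcal X\|_F=1$. Its mode-$j$ unfolding is $X_{(j)}$. An operator on some of the modes is extended by the identity on the others, and $\operatorname{tr}_j$ is the partial trace over mode $j$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Scalar functions, including the positive part $(\cdot)_+$ and indicators $\mathbf 1[\cdot]$, act on symmetric matrices through their eigenvalues. Running times count exact arithmetic operations and eigendecompositions.

**Definition II.1 (Retained energy).** For a tensor $\mathcal Y$, put
$$f(M_1,\dots,M_d)=\langle\mathcal Y,(M_1\otimes\cdots\otimes M_d)\mathcal Y\rangle .$$
Let $\operatorname{val}(\mathcal Y)$ be the maximum of $f$ over orthogonal projectors $M_j$ of rank at most $r_j$. Let $\kappa=\kappa(\mathcal Y)$ be the largest ratio of the size of mode $j$ to $r_j$.

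Projectors that retain energy $f$ of $\mathcal X$ have squared error $1-f$. Thus $c=\operatorname{val}(\mathcal X)$, and the optimal squared error is $\eta=1-c$. Keeping only the largest entry shows that $c\ge1/N$.

**Definition II.2 (Soft projector).** A symmetric matrix $M_j$ is a soft projector for mode $j$ if $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j\le r_j$.

**Proposition II.1 (Known results).**

(a) [10], [11] The map $(M_1,\dots,M_d)\mapsto M_1^{1/d}\otimes\cdots\otimes M_d^{1/d}$ is jointly concave on positive definite matrices. Also, $M\mapsto M^{1/d}$ is operator monotone.

(b) [3] For each $j$, $\sum_{i>r_j}\sigma_i^2(Y_{(j)})\le\|\mathcal Y\|_F^2-\operatorname{val}(\mathcal Y)$. The squared error of STHOSVD is at most $d$ times the right-hand side.

(c) [17, Corollary 10.9] Let $\Omega$ be standard Gaussian with $2\ell\ge8$ columns. Let $Z$ have orthonormal columns whose span contains the range of $A\Omega$. With probability at least $1-6e^{-\ell}$,
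$$\|(I-ZZ^T)A\|\le(1+17\sqrt2)\,\sigma_{\ell+1}(A)+\frac{8\sqrt{2\ell}}{\ell+1}\Big(\sum_{i>\ell}\sigma_i^2(A)\Big)^{1/2}.$$
If $A$ has fewer than $2\ell$ rows or columns, the left side vanishes almost surely.

## III. High-Order Tensor Approximation by Soft Projectors

This section presents the algorithms and their error bounds. All proofs are in the Supplementary Material.

### A. Proposed LRTA Algorithms

Both algorithms end with the same rounding step. The function $f$ is linear in each argument:
$$f(M_1,\dots,M_d)=\operatorname{tr}(G_jM_j),\qquad G_j=Y_{(j)}\Big(\bigotimes_{l\ne j}M_l\Big)Y_{(j)}^T\succeq0.\tag{2}$$
By Ky Fan's principle, the projector onto $r_j$ leading eigenvectors of $G_j$ maximizes (2) among soft projectors. A *rounding sweep* makes this replacement for $j=1,\dots,d$ in turn. It produces orthogonal projectors of the prescribed ranks and never decreases $f$. It therefore suffices to find good soft projectors.

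The first algorithm maximizes the concave function
$$F(M)=f(M_1^{1/d},\dots,M_d^{1/d})$$
over soft projectors with $M_j\succeq\gamma I$. The best update of a single mode is explicit. Form $G_j$ from the matrices $M_l^{1/d}$. Von Neumann's trace inequality and the scalar optimality conditions then give
$$M_j=\min\{1,\max\{\gamma,\theta G_j^{d/(d-1)}\}\},\tag{3}$$
where $\theta\ge0$ makes the trace as large as possible subject to $\operatorname{tr}M_j\le r_j$.

**Algorithm 1 (Sketched soft iteration).** Input: $\mathcal X$, the ranks, and $\varepsilon,\delta\in(0,1)$.

1. Set $\mathcal Y=\mathcal X$ and $\ell_j=\lceil\max\{2200\,dr_j/\varepsilon,\log(6d/\delta)\}\rceil$. For $j=1,\dots,d$, draw a Gaussian $\Omega$ with $2\ell_j$ columns. Choose $Z_j$ with $\min\{n_j,2\ell_j\}$ orthonormal columns whose span contains the range of $Y_{(j)}\Omega$, and set $\mathcal Y\leftarrow\mathcal Y\times_jZ_j^T$.
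2. Set $\tau=\varepsilon^2/(4d)$, $\gamma=\tau/\kappa$ and $M_j=I/\kappa$. Repeat $\lceil5d\kappa/\tau^2\rceil$ times: among the $d$ updates (3), apply the one that gives the largest $F$.
3. Apply a rounding sweep.
4. Take the better of this result and the STHOSVD of $\mathcal Y$. Lift its factors by the $Z_j$.

The second algorithm also uses correlations between modes. For each $S\subseteq[d]$, introduce symmetric operators $P_S^0,P_S^1,\dots,P_S^D$ on the modes in $S$. Fix $P_\emptyset^0=1$ and $P_\emptyset^a=0$ for $a\ge1$. Write $\bar P_S=P_S^0$ and $P_j^a=P_{\{j\}}^a$. We maximize $\langle\mathcal Y,\bar P_{[d]}\mathcal Y\rangle$ subject to
$$\sum_a(P_S^a)^2\preceq\bar P_S,\qquad\sum_aP_S^aP_j^a=\bar P_{S\cup j}\preceq\bar P_S,\qquad\operatorname{tr}_j\bar P_{S\cup j}\preceq r_j\bar P_S,\tag{4}$$
for all $S$ and all $j\notin S$.

Each matrix entry is a vector indexed by $a$, and there are at most $\prod_j(1+n_j^2)\le N^3$ such vectors. Problem (4) is a semidefinite program in their Gram matrix. Tensor products of orthogonal projectors are feasible with $D=0$, so its value is at least $\operatorname{val}(\mathcal Y)$.

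To round a solution, set $k=\lceil d^{2/3}\rceil$ and $\beta=\sqrt{8/k}$. Draw independent uniform $g_1,\dots,g_k\in\{\pm1\}^{D+1}$, and put
$$x=\frac2k\sum_ig_i,\qquad P_j(x)=\sum_ax_aP_j^a .$$
Let $C_j=\min\{1,(P_j(x)-\beta I)_+/x_0\}$ if $x_0>0$, and $C_j=0$ otherwise. Then
$$M_j(x)=\frac{(1-1/d)\,C_j}{\max\{1,\operatorname{tr}C_j/r_j\}}+\frac{I}{d\kappa}\tag{5}$$
is a soft projector for every $x$.

**Algorithm 2 (Two-group rounding).** Input: $\mathcal X$, the ranks, and $\delta\in(0,1)$. For each power of two $\Lambda\le4dN$, do the following.

1. Compress the modes in turn to their leading $\min\{n_j,\Lambda r_j\}$ left singular vectors. Call the result $\mathcal Y$.
2. Find a feasible point of (4) with at least half the optimal value.
3. For each $J\subseteq[d]$, repeat $\lceil2N\log(1/\delta)\rceil$ times: draw independent copies $x,x'$, take $M_j(x)$ for $j\in J$ and $M_j(x')$ for $j\notin J$, and apply a rounding sweep.

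Return the best lifted result, or the largest entry of $\mathcal X$ if that retains more energy.

### B. Theoretical Error Bound Analysis

**Theorem III.1.** For every $\mathcal X$, Algorithm 1 returns $\hat{\mathcal X}$ of multilinear rank at most $(r_1,\dots,r_d)$ such that, with probability at least $1-\delta$,
$$\boxed{\ \|\mathcal X-\hat{\mathcal X}\|_F\le(1+\varepsilon)\sqrt{1+c+\cdots+c^{d-1}}\;\|\mathcal X-\mathcal X_{\rm opt}\|_F .\ }\tag{6}$$
Step 1 costs $O(N\sum_j\ell_j)$ operations. The remaining steps act on a core with mode sizes at most $2\ell_j$ and make $O(d^3\varepsilon^{-4}(d/\varepsilon+\log(d/\delta)))$ updates.

Moreover, Steps 2–3 applied directly to $\mathcal Y=\mathcal X$ are deterministic, take time $\operatorname{poly}(N,1/\varepsilon)$, and retain energy at least $(1-\varepsilon^2/2)\,c^d$.

**Theorem III.2.** There is an absolute constant $C$ with the following property. For every $\mathcal X$, Algorithm 2 runs in time $\operatorname{poly}(N,\log(1/\delta))$ and returns $\hat{\mathcal X}$ of multilinear rank at most $(r_1,\dots,r_d)$ such that, with probability at least $1-\delta$,
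$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le1-\exp\!\big(-C\,c^{-2}d^{2/3}\log(d/c)\big).\tag{7}$$

**Remark III.1.** Apart from the factor $(1+\varepsilon)^2$, the squared error bound falls from $d\eta$ in (1) to $1-(1-\eta)^d$ in (6). At $\eta=1/d$ it falls from $1$ to at most $3/4$. For $d=3$ the new value is $19/27$. Compression followed by rounding from $M_j=I/\kappa$ would, by Lemma A.1, guarantee only a retained energy of $(c/2)(c/4d)^d$.

**Remark III.2.** The factor in (6) tends to $\sqrt d$ as $c\to1$, so the gain is largest under substantial compression or noise. The sketch size depends neither on gaps nor on the $n_j$, but its dependence on $d$ and $\varepsilon$ is worse than that of Krylov iteration. Theorem III.2 is asymptotic in $d$, and its constant is large.

### C. Related Discussions

The algorithm of [1] reproduces STHOSVD once its Krylov spaces contain the leading singular subspaces. The next result shows that running it to convergence gives neither (6) nor (7). The construction uses a decoy component, as in [9].

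**Theorem III.3.** Let $d\ge3$ and $\eta_0,\varepsilon\in(0,1)$. There are ranks and a unit tensor with $c\ge1-\eta_0$ on which THOSVD, and STHOSVD in the order $1,\dots,d$, retain at most $\max\{0,1-d\eta_0\}+\varepsilon$.

Theorem III.2 improves on $c^d$ when $c$ is fixed and $d$ grows. When $d$ is fixed and $c\to0$, the exponent $d$ cannot be lowered.

**Theorem III.4.** Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $d\ge3$, $0<p<d$ and $a>0$. No randomized polynomial-time algorithm retains energy $a\,c^p$ with probability $2/3$ on every order-$d$ input.

## IV. Conclusions and Future Work

Optimizing soft projectors before truncation lowers the error bound for Tucker approximation at the prescribed ranks. It also gives guarantees where sequential truncation can lose almost all the energy. We do not know whether the exponent $2/3$ in (7) is optimal. Reducing the iteration count of Algorithm 1 and testing it inside tensor recovery solvers are left for future work.

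## Supplementary Material

### A. Proof of Theorem III.1

If $Z$ has orthonormal columns, a mode-$j$ projector $P$ for $\mathcal Y\times_jZ^T$ lifts to $ZPZ^T$ for $\mathcal Y$ with the same retained energy. The following lemma bounds the loss in the other direction.

**Lemma A.1.** $\operatorname{val}(\mathcal Y\times_jZ^T)\ge\operatorname{val}(\mathcal Y)-r_j\|(I-ZZ^T)Y_{(j)}\|^2$.

*Proof.* Put $A=Y_{(j)}$. Write $\operatorname{val}(\mathcal Y)=\|PAW\|_F^2$, where $P$ is the optimal projector in mode $j$ and $W$ is the tensor product of the others. Let $W'$ project onto the row space of $PAW$. Then $W'\preceq W$, $\operatorname{rank}W'\le r_j$, and
$$\operatorname{val}(\mathcal Y)=\|PAW'\|_F^2\le\|AW'\|_F^2\le\|Z^TAW'\|_F^2+r_j\|(I-ZZ^T)A\|^2 .$$
Let $P'$ project onto the column space of $Z^TAW'$. Its rank is at most $r_j$, so $\|Z^TAW'\|_F^2\le\|P'Z^TAW\|_F^2\le\operatorname{val}(\mathcal Y\times_jZ^T)$. ∎

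**Lemma A.2.** If $0<\|\mathcal Y\|_F\le1$, Steps 2–3 of Algorithm 1 retain at least $(1-2d\tau)\operatorname{val}(\mathcal Y)^d$.

*Proof.* Let $M^*$ maximize $F$ over soft projectors with $M_j\succeq\gamma I$, and put $F^*=F(M^*)$. If the $P_j$ are optimal projectors, the matrices $(1-\tau)P_j+\gamma I$ are feasible. Hence $F^*\ge(1-\tau)\operatorname{val}(\mathcal Y)$.

Consider an iterate $M$ with value $F$, and suppose that the best single update gives $(1+\xi)F$. For $s>0$, put $R_j=M_j^{1/d}$ and $\tilde R_j=(M_j+sM_j^*)^{1/d}$. The objective is concave and homogeneous of degree one, so
$$f(\tilde R)-F\ge sF^*.$$
Since $M_j^*\preceq M_j/\gamma$, operator monotonicity gives $R_j\preceq\tilde R_j\preceq(1+s/\gamma)^{1/d}R_j$. Let $G_j$ be formed from the $R_l$. Telescoping gives
$$f(\tilde R)-F=\sum_jf(\tilde R_1,\dots,\tilde R_{j-1},\tilde R_j-R_j,R_{j+1},\dots,R_d)\le\Big(1+\frac s\gamma\Big)\sum_j\big(\operatorname{tr}(G_j\tilde R_j)-F\big).$$
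The matrix $(M_j+sM_j^*)/(1+s)$ is a feasible update. Therefore
$$\operatorname{tr}(G_j\tilde R_j)\le(1+s)^{1/d}(1+\xi)F\le(1+s/d)(1+\xi)F .$$
Combining the three displays,
$$F^*/F\le(1+s/\gamma)(1+\xi+d\xi/s).$$

Put $u=\sqrt{d\xi/\gamma}$ and take $s=\gamma u$, or let $s\to0$ if $\xi=0$. Since $\xi\le u^2/2$, we obtain $F^*/F\le e^{2u}$. Thus the gap $\Delta=\log(F^*/F)$ satisfies $\xi\ge\gamma\Delta^2/(4d)$.

Initially $F=\|\mathcal Y\|_F^2/\kappa$, so throughout the iteration $\Delta\le\log\kappa$ and $\gamma\Delta^2\le1$. Each update therefore decreases $\Delta$ by at least
$$\log\big(1+\gamma\Delta^2/(4d)\big)\ge\gamma\Delta^2/(5d).$$
It follows that $1/\Delta$ grows by at least $\gamma/(5d)$ per update, and $\Delta\le\tau$ at the end. Hence $F\ge(1-2\tau)\operatorname{val}(\mathcal Y)$.

Finally, put $B=\bigotimes_jM_j^{1/d}$. Jensen's inequality in an eigenbasis of $B$ gives
$$f(M)=\langle\mathcal Y,B^d\mathcal Y\rangle\ge F^d/\|\mathcal Y\|_F^{2(d-1)}\ge(1-2d\tau)\operatorname{val}(\mathcal Y)^d .$$
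The rounding sweep does not decrease this value. ∎

*Proof of the theorem.* The last assertion is Lemma A.2. The costs follow from $\kappa\le\max_j2\ell_j/r_j$.

For (6), note that compressing other modes does not increase the singular values of the mode-$j$ unfolding. By Proposition II.1(b), the matrix $A$ sketched in mode $j$ satisfies $\sum_{i>r_j}\sigma_i^2(A)\le\eta$. In particular, $\sigma_{\ell_j+1}^2(A)\le2\eta/\ell_j$. Apply Proposition II.1(c) conditionally on the earlier sketches. With probability at least $1-\delta$, in every mode,
$$r_j\|(I-Z_jZ_j^T)A\|^2\le2200\,r_j\eta/\ell_j\le\varepsilon\eta/d .$$
By Lemma A.1, the quantity $\eta'=1-\operatorname{val}(\mathcal Y)$ then satisfies $\eta\le\eta'\le(1+\varepsilon)\eta$. The core $\mathcal Y$ is almost surely nonzero.

Let $\phi(u)=1-(1-u)^d$. There are two cases.

- If $\phi(\eta')\ge\varepsilon/2$, Lemma A.2 bounds the squared error of the first candidate by $\phi(\eta')+\varepsilon^2/2\le(1+\varepsilon)\phi(\eta')$.
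- Otherwise, use the STHOSVD candidate. It retains at least $\|\mathcal Y\|_F^2-d(\|\mathcal Y\|_F^2-\operatorname{val}(\mathcal Y))\ge1-d\eta'$. Its squared error is thus at most $d\eta'\le-\log(1-\phi(\eta'))\le(1+\varepsilon)\phi(\eta')$.

Since $\phi$ is concave and $\phi(0)=0$, we have $\phi(\eta')\le(1+\varepsilon)\phi(\eta)$. The identity $\phi(\eta)=\eta(1+c+\cdots+c^{d-1})$ completes the proof. ∎

### B. Proof of Theorem III.2

We use two known facts and include their short proofs. The first is a form of the dual Khintchine inequality of [16]. The second is a form of the Davis–Kahan theorem [20].

**Lemma B.1.** Let the $W_a$ be symmetric with $\sum_aW_a^2\preceq I$, and let $g$ be a uniform sign vector. There is a symmetric matrix function $T(g)$ with
$$0\prec T(g)\preceq2I,\qquad\mathbb E\,T=I,\qquad\mathbb E[2g_aT]=W_a .$$

*Proof.* Put $W=\sum_ag_aW_a$. Then
$$\mathbb EW^4=\sum_{a,b}\big(W_a^2W_b^2+W_aW_b^2W_a+W_aW_bW_aW_b\big)-2\sum_aW_a^4\preceq3I .$$
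Here the third sum is at most the second, because $\sum_{a,b}[W_a,W_b]^T[W_a,W_b]\succeq0$.

Clip the eigenvalues of $W$ to $[-\sqrt3/2,\sqrt3/2]$. The remainder $R$ satisfies $R^2\preceq W^4/12$. Bessel's inequality gives $\sum_a(\mathbb E g_aR)^2\preceq\mathbb ER^2\preceq I/4$. Repeat the construction at half the scale with the coefficients $\mathbb Eg_aR$, and so on. The clipped functions sum to an odd function $\Phi$ with $\|\Phi\|\le\sqrt3$ and $\mathbb Eg_a\Phi=W_a$. Take $T=I+\Phi/2$. ∎

**Lemma B.2.** Let $Z,E$ be symmetric and $\|ZV-VE\|\le\beta$. Then for all $s$ and all $t>0$,
$$\|\mathbf 1[Z\le s]\,V\,\mathbf 1[E\ge s+t]\|\le\beta/t .$$

*Proof.* If the norm is $\sigma>0$, take corresponding left and right unit singular vectors $u,w$. Then $\beta\ge u^T(VE-ZV)w=\sigma(w^TEw-u^TZu)\ge\sigma t$. ∎

The next lemma is the main step. It uses each half of the modes to reweight the random signs of the other half. The reweighting occurs only in the analysis and costs a factor $2^k$.

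**Lemma B.3.** Let $\|\mathcal Y\|_F\le1$, and let a feasible point of (4) have value $\nu>0$. For some $J\subseteq[d]$, the soft projectors in Step 3 of Algorithm 2 satisfy
$$\mathbb Ef\ge\exp\!\big(-O(\nu^{-2}d^{2/3}\log(d\kappa))\big).$$

*Proof.* Put $t=\nu/2048$. If $\beta>t\sqrt\nu/32$, then $d^{1/3}=O(\nu^{-3/2})$, and the bound $f\ge(d\kappa)^{-d}\nu$ from (5) suffices. Assume from now on that $\beta\le t\sqrt\nu/32$.

By (4), $0\preceq\bar P_{[d]}\preceq\bar P_S\preceq I$ for every $S$. Put $y=\bar P_{[d]}\mathcal Y$. Then $\langle\mathcal Y,y\rangle=\nu$ and $\|y\|^2\le\nu\le1$.

*Step 1: Choice of the halves.* Let $m=\lceil d/(2k)\rceil$. Choose $J$ uniformly among the sets of size $\lceil d/2\rceil$, and choose $h$ uniformly in $\{0,\dots,m-1\}$. Choose uniformly $k$ disjoint sets $S_1,\dots,S_k\subseteq J^c$ of size $h$, which is possible because $kh<d/2$. Define
$$\Gamma_J=\sum_{j\in J}\frac1k\sum_i(\bar P_{S_i}-\bar P_{S_i\cup j})\succeq0 .$$
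Define $\Gamma_{J^c}$ in the same way, using subsets of $J$.

Let $H_h$ be the average of $\bar P_S$ over all sets of size $h$. By symmetry,
$$\mathbb E\,\Gamma_J=\frac{|J|}m\sum_{h<m}(H_h-H_{h+1})\preceq\frac{|J|}mI,$$
and likewise for $J^c$. Since $d/m\le2k$, we can fix the choices so that
$$\langle y,(\Gamma_J+\Gamma_{J^c})y\rangle\le2k\|y\|^2.\tag{8}$$
Steps 2–5 treat $J$. They apply equally to $J^c$.

*Step 2: An isometry.* Apply Lemma B.1 to $(P_{S_i}^a)_a$ to obtain $T_i(g_i)$, acting on the modes in $S_i$. These operators commute with one another and with all operators on the modes in $J$. Define
$$(Vv)(g_1,\dots,g_k)=T_1(g_1)^{1/2}\cdots T_k(g_k)^{1/2}v .$$
Since $\mathbb ET_i=I$, the map $V$ is an isometry into the space of tensor-valued functions of the signs, with the mean-square norm. Functions of the signs act on this space pointwise.

Let the $Z^a$ be symmetric operators on the modes in $J$ with $\sum_a(Z^a)^2\preceq I$. Put
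$$Z(x)=\sum_ax_aZ^a,\qquad E_i=\sum_aP_{S_i}^aZ^a,\qquad E=\frac1k\sum_iE_i .$$
Independence of the $g_i$ gives $V^TZ(x)V=E$ and
$$V^TZ(x)^2V=\frac1{k^2}\sum_{i\ne i'}E_iE_{i'}+\frac4{k^2}\sum_i\mathbb E[T_iZ(g_i)^2]\preceq E^2+\frac8kI .$$
Consequently,
$$\|Z(x)V-VE\|\le\beta.\tag{9}$$

*Step 3: Two consequences of (9).* First take $Z(x)=x_0I$. Then $E=\frac1k\sum_i\bar P_{S_i}\succeq\bar P_{[d]}$, so
$$\|\mathbf 1[E<2t]\,y\|\le\|\mathbf 1[E<2t]\bar P_{[d]}^{1/2}\|\,\sqrt\nu\le\sqrt{2t\nu}.$$
Applying Lemma B.2 to the rest of $y$ gives
$$\|\mathbf 1[x_0\le t]Vy\|\le\sqrt{2t\nu}+\beta\sqrt\nu/t\le\nu/16.\tag{10}$$

Next, for $j\in J$, take $Z(x)=Q_j:=x_0I-P_j(x)$. The squares of its coefficients sum to $I-2\bar P_j+\sum_a(P_j^a)^2\preceq I$. Here $E=\frac1k\sum_i(\bar P_{S_i}-\bar P_{S_i\cup j})\succeq0$. By Lemma B.2,
$$\langle Vy,(-Q_j)_+Vy\rangle=\int_0^\infty\|\mathbf 1[Q_j\le-s]Vy\|^2ds\le\|y\|^2\int_0^\infty\min\{1,\beta^2/s^2\}\,ds=2\beta\|y\|^2 .$$
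Since $|Q_j|=Q_j+2(-Q_j)_+$, inequality (8) yields
$$\sum_{j\in J}\langle Vy,|Q_j|Vy\rangle\le(2k+4d\beta)\|y\|^2.\tag{11}$$

*Step 4: The trace normalization.* Let $\mathbb E_y$ denote expectation over the signs with density $\|(Vy)(g_1,\dots,g_k)\|^2/\|y\|^2$. Given $g_1,\dots,g_{i-1}$, the density of $g_i$ is $\langle w,T_i(g_i)w\rangle\le2$, where $w$ is the unit vector along $\prod_{l<i}T_l^{1/2}y$. The conditional mean $z_i$ of $2g_i$ therefore has coordinates $z_{i,a}=\langle w,P_{S_i}^aw\rangle$.

Let $\rho\succeq0$ be the partial trace of $ww^T$ over the modes outside $S_i$. By (4),
$$P_j(z_i)=\operatorname{tr}_{S_i}\big(\rho^{1/2}\bar P_{S_i\cup j}\,\rho^{1/2}\big)\succeq0,\qquad\operatorname{tr}P_j(z_i)\le r_jz_{i,0}.$$
Put $z=\frac1k\sum_iz_i$ and $\zeta=x-z$. The vector $\zeta$ is an average of martingale differences. Their orthogonality and the density bound give
$$\mathbb E_y\zeta_0^2\le\beta^2,\qquad\mathbb E_y\|P_j(\zeta)\|_F^2\le\beta^2\sum_a\|P_j^a\|_F^2\le\beta^2r_j .$$
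The function $\operatorname{tr}(\cdot)_+$ is subadditive, and $(\lambda-\beta)_+\le\lambda^2/(4\beta)$. Hence
$$\operatorname{tr}(P_j(x)-\beta I)_+\le r_j(x_0+u_j),\qquad u_j:=|\zeta_0|+\frac{\|P_j(\zeta)\|_F^2}{4\beta r_j},\tag{12}$$
and $\mathbb E_yu_j\le5\beta/4$.

*Step 5: One half of the modes.* The operators $x_0$, $u_j$, $Q_j$ and $M_j(x)$, for $j\in J$, all commute. Put $\Xi=\sum_{j\in J}(|Q_j|+\beta+u_j)$. By (11) and the bound on $\mathbb E_yu_j$,
$$\langle Vy,\Xi Vy\rangle\le(2k+7d\beta)\nu .$$
Let $\omega=256(2k+7d\beta)/\nu$ and $\Theta=\mathbf 1[x_0>t]\,\mathbf 1[\Xi\le\omega]$. Markov's inequality and (10) give
$$\|(I-\Theta)Vy\|\le\nu/8.\tag{13}$$

When $x_0>t$, equations (5) and (12) imply
$$I-M_j(x)\preceq1/d+(|Q_j|+\beta+u_j)/t .$$
Also, $-\log\lambda\le2\log(d\kappa)(1-\lambda)$ on $[1/(d\kappa),1]$, by convexity. It follows that
$$\Theta\preceq e^K\bigotimes_{j\in J}M_j(x),\qquad K=2\log(d\kappa)(1+\omega/t)=O(\nu^{-2}d^{2/3}\log(d\kappa)).$$
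Let $A_J=\mathbb E\bigotimes_{j\in J}M_j(x)$, where the signs are uniform. Since $\prod_iT_i\preceq2^kI$, every $v$ satisfies
$$\|\Theta Vv\|^2\le2^ke^K\langle v,A_Jv\rangle .$$

Set $b=(\nu/8)^22^{-k}e^{-K}$, $\chi_J=\mathbf 1[A_J\ge b]$ and $v=(I-\chi_J)y$. Then $\|\Theta Vv\|\le\nu\|v\|/8$. Together with (13),
$$\|v\|^2=\langle Vv,Vy\rangle\le\|\Theta Vv\|\,\|y\|+\|v\|\,\|(I-\Theta)Vy\|\le\nu\|v\|/4 .$$
Thus $\|(I-\chi_J)y\|\le\nu/4$.

*Step 6: Both halves.* The projectors $\chi_J$ and $\chi_{J^c}$ act on disjoint modes, and $\|y-\chi_J\chi_{J^c}y\|\le\nu/2$. Therefore
$$\|\chi_J\chi_{J^c}\mathcal Y\|\ge\langle\mathcal Y,\chi_J\chi_{J^c}y\rangle\ge\nu/2 .$$
The two halves use independent signs, so
$$\mathbb Ef=\langle\mathcal Y,(A_J\otimes A_{J^c})\mathcal Y\rangle\ge b^2\nu^2/4 .$$
This is the claimed bound. ∎

*Proof of the theorem.* Since $c\ge1/N$, some value tried satisfies $2d/c\le\Lambda\le4d/c$. Every singular value discarded in mode $j$ has square at most $1/(\Lambda r_j)$. Lemma A.1 gives $\operatorname{val}(\mathcal Y)\ge c-d/\Lambda\ge c/2$. Hence $\nu\ge c/4$ and $\kappa\le4d/c$.

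By Lemma B.3, some $J$ has $\mathbb Ef\ge\alpha$, where $\alpha=\exp(-O(c^{-2}d^{2/3}\log(d/c)))$. If $\alpha<1/N$, the largest entry already retains more than $\alpha$. Otherwise, since $0\le f\le1$, each trial reaches $\alpha/2$ with probability at least $1/(2N)$. All trials then fail with probability at most $\delta$.

For the running time, there are $2^d\le N$ sets $J$, and (4) has polynomial size and a bounded feasible set. It also has an explicit relative interior point. With $n_j$ now denoting the mode sizes of $\mathcal Y$, take $\bar P_S=\prod_{j\in S}(r_j/2n_j)\,I$. For $S\ne\emptyset$, give each independent matrix entry its own additional coordinate, of sufficiently small size $N^{-O(1)}$. The equalities hold, while the nontrivial inequalities and the positivity of the Gram matrix hold with margin $N^{-O(1)}$.

Finally, each compression retains at least a fraction $1/n_j$ of the energy, in terms of the original mode sizes, so the optimal value is at least $N^{-2}$. The ellipsoid method [21] therefore performs Step 2 in polynomial time. ∎

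### C. Proof of Theorem III.3

Choose $0<\alpha<\eta_0$ so that $w=1-\eta_0-(d-1)\alpha$ satisfies
$$0<w\le\max\{0,1-d\eta_0\}+\varepsilon/2 .$$
Index each of the first $d-1$ modes by the disjoint union $\{0\}\cup A\cup B$, where $|A|=|B|=m>\alpha/w$. Assign weights to $(d-1)$-tuples of indices as follows.

- The zero tuple has weight $w$.
- Each tuple with one index in $A$ and all others zero has weight $\alpha/m$.
- Each tuple in $B^{d-1}$ has weight $\eta_0/m^{d-1}$.

Give each of these tuples its own index in mode $d$, and let the corresponding entry be the square root of its weight. All other entries are zero. Take $r_j=m+1$ for $j<d$ and $r_d=(d-1)m+1$. The first two kinds of tuples fit within these ranks, so $c\ge1-\eta_0$.

The Gram matrices of all unfoldings are diagonal. In a mode $j<d$, the diagonal entries are $\eta_0/m$ on $B$, $\alpha/m$ on $A$, and at least $w$ at $0$. This remains true after $A$ is deleted in earlier modes. Both methods therefore select $\{0\}\cup B$ in every mode $j<d$, which removes all tuples of the second kind.

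Any projector of rank $r_d$ in the last mode then retains at most $w+r_d\eta_0/m^{d-1}$. Since $d\ge3$, this tends to $w$ as $m\to\infty$. ∎

### D. Proof of Theorem III.4

For a hypergraph of arity $d$ on $n$ vertices, let $\operatorname{dens}_\mu$ be the largest fraction of hyperedges contained in a set of $\mu n$ vertices. Ghoshal and Lee [18, Theorem 1.3] prove the following under the Small-Set Expansion Hypothesis. For every fixed $\mu<2^{-d}$, it is NP-hard to distinguish
$$\operatorname{dens}_\mu=\Omega\big(\mu/(d^3\log(1/\mu))\big)\qquad\text{from}\qquad\operatorname{dens}_\mu=O(\mu^d).$$

We may assume $\mu n\ge4d$. Write each hyperedge as a tuple $e=(v_1,\dots,v_d)$ with weight $w_e$, where $\sum_ew_e=1$. Index every mode by the pairs $(v,i)$, with $v$ a vertex and $i\in[m]$, and set $r_j=\mu nm$. Fill the block of $e$ with independent random signs times $\sqrt{w_e/m^d}$, and set all other entries to zero. Then $\|\mathcal X\|_F=1$, and coordinate projectors show that $c\ge\operatorname{dens}_\mu$.

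Fix projectors $P_j$ of rank at most $r_j$. Let $p_j(v)$ be the mean diagonal entry of $P_j$ over the indices $(v,i)$. Then
$$\mathbb Ef=\sum_ew_e\prod_jp_j(v_j),\qquad\sum_vp_j(v)\le\mu n .$$
Select each vertex independently with probability $\frac1{4d}\sum_jp_j(v)$. Conditionally on containing a given hyperedge, the selected set has expected size at most $\mu n/4+d\le\mu n/2$. Its size is thus at most $\mu n$ with conditional probability at least $1/2$. It follows that
$$\mathbb Ef\le2(4d)^d\operatorname{dens}_\mu .$$

As a function of the signs, $f$ is a quadratic form. Its matrix $B\succeq0$ has $\|B\|\le m^{-d}$ and $\operatorname{tr}B\le1$, so $\|B\|_F^2\le m^{-d}$. The Hanson–Wright inequality [19] gives
$$\Pr\big(|f-\mathbb Ef|>\mu^d\big)\le2\exp(-\Omega(\mu^{2d}m^d)).$$
The tuples of projectors have a $(\mu^d/d)$-net in the spectral norm of size $\exp(O_{d,\mu}(n^2m^2))$. Passing to the net changes $f$ and $\mathbb Ef$ by at most $\mu^d$ each. Since $d\ge3$, we may take $m=O_{d,\mu}(n^2)$ so that, with probability at least $0.99$,
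$$\operatorname{dens}_\mu\le c\le2(4d)^d\operatorname{dens}_\mu+3\mu^d .$$
The tensor has polynomial size, and rounding its entries to polynomially many bits changes $c$ negligibly.

In the first case, the hypothetical algorithm retains $\Omega_{a,d}\big((\mu/\log(1/\mu))^p\big)$. In the second, no approximation retains more than $O_d(\mu^d)$. Since $p<d$, these ranges are disjoint for a sufficiently small constant $\mu$. The algorithm would then distinguish the two cases, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## References

[1] W. Qin, H. Wang, J. Hou, and J. Wang, "Accelerating large-scale regularized high-order tensor recovery," arXiv:2506.09594, 2025.

[2] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

[3] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, "A new truncation strategy for the higher-order singular value decomposition," *SIAM J. Sci. Comput.*, vol. 34, 2012.

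[4] R. Minster, A. K. Saibaba, and M. E. Kilmer, "Randomized algorithms for low-rank tensor decompositions in the Tucker format," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[5] A. V. Mahankali, D. P. Woodruff, and Z. Zhang, "Near-linear time and fixed-parameter tractable algorithms for tensor decompositions," *ITCS*, 2024.

[6] R. A. Meyer, C. Musco, and C. Musco, "On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation," *SODA*, 2024.

[7] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, "Does block size matter in randomized block Krylov low-rank approximation?" arXiv:2508.06486, 2025.

[8] D. Kressner and N. Shao, "Sharp bounds for cluster robustness of randomized small-block Lanczos methods," arXiv:2612.20030, 2026.

[9] M. Fahrbach and M. Ghadiri, "A tight lower bound for the approximation guarantee of higher-order singular value decomposition," arXiv:2508.06693, 2025.

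[10] E. H. Lieb, "Convex trace functions and the Wigner–Yanase–Dyson conjecture," *Adv. Math.*, vol. 11, 1973.

[11] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," *Linear Algebra Appl.*, vol. 26, 1979.

[12] L. Burri, "Alternating minimization for computing doubly minimized Petz Rényi mutual information," arXiv:2507.05205, 2025.

[13] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *STOC*, 2015.

[14] M. Charikar, K. Makarychev, and Y. Makarychev, "Near-optimal algorithms for maximum constraint satisfaction problems," *ACM Trans. Algorithms*, vol. 5, 2009.

[15] F. G. S. L. Brandão and A. W. Harrow, "Product-state approximations to quantum states," *Commun. Math. Phys.*, vol. 342, 2016.

[16] U. Haagerup and M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," *J. Funct. Anal.*, vol. 250, 2007.

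[17] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, vol. 53, 2011.

[18] S. Ghoshal and E. Lee, "A characterization of approximability for biased CSPs," *STOC*, 2022; arXiv:2201.04617.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[20] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
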